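# The death toll under bang-bang funnel control of an epidemic in a large population

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number of deaths in the SIRASD model depends on the two thresholds of a bang-bang funnel controller. The thresholds are fixed and the population size $N$ tends to infinity. We assume that the epidemic grows without measures, that a lockdown reverses this growth, and that distancing fades at least as fast as asymptomatic cases recover. Then the death toll exceeds its herd immunity value by $\kappa\sqrt{NY_N}$, with $\kappa$ explicit, and we determine the interval of accumulation points of $Y_N$. Under a stability condition on the switching cycle, $Y_N$ is asymptotically a sawtooth function of $N$, and it becomes uniformly distributed on this interval if the thresholds are random with a joint density. We verify the condition for equal or nearly equal removal rates and for low release thresholds.

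## 1. Introduction

A policy which starts a lockdown at one case number and ends it at another leaves two numbers to be chosen. Berger [1] proposed such a policy for the SIRASD model with lagged population response from [6], building on the bang-bang funnel controller of [5]. In his simulations the release threshold is tuned to minimize the total number of deaths, and a higher release threshold is seen to cost more lives. We ask whether the outcome of such a tuning survives a small error in the thresholds.

Related effects are known. Van Yperen et al. [9] observe numerically that the timing of threshold interventions relative to herd immunity affects the number of deaths. Morsky et al. [7] find sawtooth-shaped attack rates in a behavioral model. The closest analytical work is by De Martino and Caccioli [2]. For the SIR model with instantaneous and complete lockdowns, they show that each lockdown lowers the first integral of [4] by the same amount. This gives the number of lockdowns as an integer part and implicitly contains a sawtooth. For incomplete lockdowns they give perturbative estimates of that number.

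In the present paper lockdowns are incomplete, the population responds with a lag, and only one of two infected compartments is measured. We keep the thresholds fixed and let $N\to\infty$, so that the intensive care capacity is a small fraction of the population. Under the assumptions (H1)–(H3) of Section 2 we find the exact asymptotic range of the death toll. Let $X_N$ be the position of $Y_N$ in its limiting interval, rescaled to $[0,1]$, and let $n_N$ be the number of lockdowns. Under the additional stability condition (H4) we prove
$$n_N+X_N=aN+b+o(1).$$
The error thus tends to zero although the number of switching cycles is of order $N$, and although the cycles become arbitrarily long near herd immunity. A uniform limit law for $X_N$ follows.

The idea of deducing a probability law from a large, precisely known phase is taken from the theory of separatrix and resonance crossings, see [3, 8]. Those results concern Hamiltonian systems and their perturbations, and we do not use them.

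## 2. Closed-loop model and system class

### 2.1. Dynamics and controller

In the notation of [1], let $\alpha=\alpha_A$ and $\mu=\alpha_S/(1-\rho)$ be the removal rates of asymptomatic and symptomatic infected. With $F=\beta_AI_A+\beta_SI_S$ and $\sigma=S/(N-D)$, the model reads
$$
\begin{aligned}
\dot S&=-\psi\sigma F, & \dot R&=\alpha I_A+(1-\rho)\mu I_S,\\
\dot I_A&=(1-p)\psi\sigma F-\alpha I_A, & \dot D&=\rho\mu I_S,\\
\dot I_S&=p\psi\sigma F-\mu I_S, & \dot\psi&=\gamma_0(1-\psi)(1-u)+\gamma_1(K\bar\psi-\psi)u,
\end{aligned}\tag{1}
$$
where $K=1-\frac{\gamma_K\rho\alpha}{1-\rho}\frac{I_A}{N-D}$. Here $S,R,D$ count the susceptible, recovered and deceased, and $\psi$ is the contact level. The controller is
$$
u(t)=\begin{cases}1,& I_S(t)\ge U,\\ 0,& I_S(t)\le L,\\ u(t-),&\text{otherwise,}\end{cases}\qquad u(0-)=0. \tag{2}
$$
In [1] the thresholds are $U=\varphi^+-\varepsilon^+$ and $L=\varepsilon^-$. A maximal interval with $u=1$ is a *lockdown*, and one with $u=0$ is a *free arc*. A lockdown and the following free arc form a *cycle*.

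### 2.2. System class

We write $s=S/N$ and $s^0=s(0)$, and define
$$
\begin{gathered}
\mathcal R=\frac{(1-p)\beta_A}{\alpha}+\frac{p\beta_S}{\mu},\qquad \tilde\beta=(1-p)\beta_A+p\beta_S,\qquad \delta=p\rho,\\
\bar K=1-\frac{\gamma_K\rho\alpha}{1-\rho},\qquad \hat\sigma(s)=\frac{s}{1-\delta(s^0-s)},\qquad \sigma_*=\frac1{\mathcal R},\qquad s_*=\frac{1-\delta s^0}{\mathcal R-\delta},\\
\nu=\frac{(1-p)\mu\beta_A}{p\alpha^2}+\frac{\beta_S}{\mu},\qquad \kappa=\delta\sqrt{\frac{2\nu s_*}{\mathcal R-\delta}} .
\end{gathered}
$$
Since $\hat\sigma(s_*)=\sigma_*$, the value $s_*$ is the susceptible fraction at herd immunity. Throughout we assume:

- **(H1)** $\alpha,\mu,\beta_A,\beta_S,\gamma_1>0$, $\ p,\rho,\bar\psi\in(0,1)$, $\ \bar K\in(0,1]$ and $\gamma_0\ge\alpha$.
- **(H2)** $0<L<U$, $\ s^0\in(0,1)$, $\ I_A(0)=I_A^0>0$, $\ I_S(0)=I_S^0\in(0,U)$, $\ D(0)=0$ and $\psi(0)=1$. The remaining individuals are initially recovered.
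- **(H3)** $\bar\psi\mathcal Rs^0<1<\mathcal Rs^0$.

These data are fixed, and $N\to\infty$ through real values. The letters $c,C$ denote positive constants which may change from line to line and do not depend on $N$, on $\sigma$, on time or on the cycle.

The quantity $V=\beta_AI_A/\alpha+\beta_SI_S/\mu$ satisfies
$$\dot V=(\psi\sigma\mathcal R-1)F. \tag{3}$$
So (H3) says that the epidemic grows and that a lockdown stops it. The class in [1] requires instead that even a lockdown permits some initial growth. That is unsuitable for our limit, since $I_S$ could then not be bounded independently of $N$. No theorem from [1] is used below.

## 3. Switching cycles

The *frozen system* consists of the equations for $I_A,I_S,\psi$ in (1), with $K=1$ and a constant $\sigma\in[s_*/2,s^0]$. Put $y=\ln I_S$, $z=\ln(I_A/I_S)$ and $x=(\psi,z)$. Both (1) and the frozen system satisfy
$$
\dot y=p\psi\sigma(\beta_Ae^z+\beta_S)-\mu,\qquad
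\dot z=\psi\sigma(\beta_Ae^z+\beta_S)\big((1-p)e^{-z}-p\big)+\mu-\alpha .
$$
Let $c_0=\bar K\bar\psi s_*/2$. Choose a compact interval $Z\ni z(0)$ such that, whenever $\psi\sigma\in[c_0,1]$, we have $\dot z>0$ at and below its left end and $\dot z<0$ at and above its right end. Then $\Omega=[\bar\psi,1]\times Z$ is invariant for the frozen system, and
$$\partial\dot z/\partial z=-\psi\sigma\big((1-p)\beta_Se^{-z}+p\beta_Ae^z\big)\le -c. \tag{4}$$
For a given function $\psi\sigma$ of time, the equations for $(I_A,I_S)$ are linear and cooperative. Their solution therefore increases with the initial value and with $\psi\sigma$. We call this *comparison*.

Let $u$ be constant and put $\psi_0=1$, $\psi_1=\bar\psi$. The frozen equation for $x$ is triangular and has a unique equilibrium $x_u(\sigma)$. By (3), the value of $\dot y$ there is $\lambda_u=(\psi_u\sigma\mathcal R-1)F/V$. Hence $\lambda_1\le-c$, and $\lambda_0\ge c(\sigma-\sigma_*)$ for $\sigma\ge\sigma_*$. From (4) and the variational equations we obtain, for $x(0)\in\Omega$,
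$$
\begin{gathered}
|x(t)-x_u(\sigma)|+|\dot x(t)|+|\dot y(t)-\lambda_u|+|\partial_{x(0)}x(t)|\le Ce^{-ct},\\
|\partial_\sigma x(t)|+|\partial_{x(0)}y(t)|\le C,\qquad |\partial_\sigma y(t)|\le Ct .
\end{gathered}\tag{5}
$$
If $y$ first meets a given level at time $T$ and $\dot y(T)\neq0$, then $\partial T=-\partial y/\dot y(T)$. So the map $Q:x(0)\mapsto x(T)$ is locally smooth, with
$$
|\partial_xQ|\le Ce^{-cT}\Big(1+\frac1{|\dot y(T)|}\Big),\qquad |\partial_\sigma Q|\le C+\frac{CTe^{-cT}}{|\dot y(T)|}. \tag{6}
$$
The constants in (5) and (6) do not depend on the thresholds. Let $\Omega_\sigma$ be the compact subset of $\Omega$ on which $\dot y\ge0$.

**Lemma 3.1.** *For $\sigma\ge\sigma_*$, a frozen lockdown starting at $I_S=U$, $x\in\Omega_\sigma$ reaches $L$ transversally. For $\sigma>\sigma_*$, a frozen solution with $u\equiv0$ starting at $I_S<U$, $x\in\Omega$ meets $U$ exactly once, and transversally.*

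*Proof.* The levels are reached because of the signs of $\lambda_u$. Where $\dot I_S=0$ we have $\mu I_S=p\psi\sigma F$, hence $\dot F=\beta_A\dot I_A=\alpha(\psi\sigma\mathcal R-1)F$ and
$$\ddot I_S=\mu I_S\,q,\qquad q=\dot\psi/\psi+\alpha(\psi\sigma\mathcal R-1).$$
For $u=0$, (H1) gives $q=(1-\psi)(\gamma_0/\psi-\alpha)+\alpha\psi(\sigma\mathcal R-1)>0$. Every critical point of $I_S$ is then a strict minimum, which proves the second claim.

For $u=1$, $q$ is a convex function of $\psi$ which is negative at $\bar\psi$. Suppose that $\dot I_S(T)=0$ at the first time $T$ with $I_S=L$. Then $q\ge0$ at $T$. As $\psi$ decreases, $q>0$ on $[0,T)$. But since $\dot I_S(0)\ge0$, the maximum of $I_S$ on $[0,T]$ is attained at a critical point in $[0,T)$. This is a contradiction. ∎

For $\sigma>\sigma_*$, let $Q^1_\sigma$ and $Q^0_\sigma$ be the maps of $x$ across a lockdown and across the following free arc. The return map $P_\sigma=Q^0_\sigma\circ Q^1_\sigma$ sends $\Omega_\sigma$ into itself. It depends on the thresholds only through $h=\ln(U/L)$. Let $W_\sigma(x)$ be the integral of $(1-\psi)F$ over the cycle starting at $x$.

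At $\sigma=\sigma_*$ we have the equilibrium $x_*=x_0(\sigma_*)=(1,z_*)$, where $e^{z_*}=\frac{(1-p)\mu}{p\alpha}$. At this point $\dot y=0$ and $V=\nu I_S$. The *critical solution* is the frozen solution with $\sigma=\sigma_*$ which starts at $I_S=U$, $x=x_*$, undergoes one lockdown, and has $u=0$ afterwards.

**Lemma 3.2.** *Along the critical solution, $I_S(t)<U$ for $t>0$, and $I_S(t)$ tends to a limit $L_*\in(0,U)$. This limit increases strictly with $L$, and*
$$\Delta_*:=\int_0^\infty(1-\psi)F\,dt=\nu(U-L_*).$$

*Proof.* Comparison with the constant solution for $\psi\equiv1$ gives $I_S<U$. Since $\lambda_0=0$, (5) shows that $y$ converges and $x\to x_*$. By (3), $\dot V=-(1-\psi)F$, which gives the formula and $L_*<U$. A larger $L$ means an earlier release, and hence a strictly larger $\psi$ from then on. Both infected compartments then become larger by a factor greater than one. By linearity and comparison this factor persists. ∎

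The period of the cycle diverges as $\sigma\downarrow\sigma_*$, but the return map stays regular.

**Lemma 3.3.** *There are $\eta_0>0$ and closed balls $B,B'$ relative to $\Omega$, centered at $x_*$ and $Q^1_{\sigma_*}(x_*)$, with the following properties for $|\sigma-\sigma_*|\le\eta_0$.*

1. *Lockdowns starting in $B$ end transversally, in the interior of $B'$.*
2. *If $\sigma\le\sigma_*$, a free arc starting at $I_S=L$, $x\in B'$ never reaches $U$.*
3. *If $\sigma>\sigma_*$, then $Q^0_\sigma(x)$ and the integral of $(1-\psi)F$ over the free arc have uniformly bounded derivatives in $(\sigma,x)$ for $x\in B'$. Moreover $P_\sigma(B)\subset B$, and on $B$ we have $|\partial_xP_\sigma|\le\frac12$ and $|P_\sigma-x_*|\le C(\sigma-\sigma_*)$.*

*The radii and constants can be chosen locally uniformly in the data.*

*Proof.* The first claim follows from Lemma 3.1 and continuity. By Lemma 3.2, $y\le\ln U-2c_1$ on the free arc of the critical solution, for some $c_1>0$. For small $B'$, (5) and comparison give
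$$y(t)\le\ln U-c_1+Ct\max\{\sigma-\sigma_*,0\}$$
on free arcs starting in $B'$. This proves the second claim.

For $\sigma>\sigma_*$ the same bound shows that the arc has length $T\ge c/(\sigma-\sigma_*)$. Hence $\dot y(T)\ge\lambda_0-Ce^{-cT}\ge c/T$ if $\eta_0$ is small. The claims on $Q^0_\sigma$ and $P_\sigma$ now follow from (5) and (6), after decreasing $\eta_0$. The derivatives of the integrand $(1-\psi)F$ are bounded by $C(1+t)e^{-\gamma_0t}$, and the boundary term from differentiating $T$ is bounded by $CT^2e^{-\gamma_0T}$. All these bounds persist under small changes of the data. ∎

Let $\bar x(\sigma)$ be the unique fixed point of $P_\sigma$ in $B$, and let $\Delta(\sigma)=W_\sigma(\bar x(\sigma))$. As $\sigma\downarrow\sigma_*$ we have $\bar x(\sigma)\to x_*$ and, by dominated convergence, $\Delta(\sigma)\to\Delta_*$. We set $\bar x=x_*$ and $\Delta=\Delta_*$ for $\sigma\le\sigma_*$. By Lemma 3.3, both functions are Lipschitz.

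The sawtooth law needs stability of the cycle for all relevant $\sigma$:

- **(H4)** $\bar x$ extends to a continuous family of fixed points $\bar x(\sigma)\in\Omega_\sigma$ of $P_\sigma$, $\sigma\in(\sigma_*,s^0]$, at which $\partial_xP_\sigma$ has spectral radius less than one. For the frozen system with $\sigma=s^0$ and the initial values in (H2), the states at the beginnings of the lockdowns converge to $\bar x(s^0)$.

By the implicit function theorem such an extension is unique and smooth.

**Proposition 3.4.** *Among the data satisfying (H1)–(H3), condition (H4) holds on a relatively open set which contains all data with $\alpha=\mu$. It also holds for arbitrary $\alpha,\mu$ if $L$ is sufficiently small, depending on the other data.*

*Proof.* Let $\alpha=\mu$. Then $z=z_*$ is invariant, and by (4) each cycle reduces $|z-z_*|$ at least by a fixed factor. On $z=z_*$, the speed $v=\dot y=\psi\sigma\tilde\beta-\alpha$ satisfies $\dot v=\gamma_u(\lambda_u-v)$. Let $v_+\in[0,\lambda_0]$, $v_-\in(\lambda_1,0)$ and $\tilde v_+\in(0,\lambda_0)$ be its values at the beginning of a cycle, at the release and at the end. Then
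$$\int_{v_-}^{v_+}\frac{v\,dv}{v-\lambda_1}=-\gamma_1h,\qquad\int_{v_-}^{\tilde v_+}\frac{v\,dv}{\lambda_0-v}=\gamma_0h,$$
and differentiation gives
$$
\frac{d(v_-^2)}{v_--\lambda_1}=\frac{d(v_+^2)}{v_+-\lambda_1}+2\gamma_1\,dh,\qquad
\frac{d(\tilde v_+^2)}{\lambda_0-\tilde v_+}=\frac{d(v_-^2)}{\lambda_0-v_-}+2\gamma_0\,dh. \tag{7}
$$
So the map $v_+^2\mapsto\tilde v_+^2$ has the continuous derivative
$$\frac{v_--\lambda_1}{v_+-\lambda_1}\cdot\frac{\lambda_0-\tilde v_+}{\lambda_0-v_-}\in(0,1)$$
and is a contraction of $[0,\lambda_0^2]$. Every limit set of $P_\sigma$ lies in $z=z_*$ and is mapped onto itself, so it equals the fixed point of this contraction. There the Jacobian is triangular with diagonal entries of modulus less than one. This proves (H4).

For openness, perturb data which satisfy (H4). Lemma 3.3 supplies the fixed points for $\sigma\le\sigma_*+\eta_0$, and the implicit function theorem supplies them on $[\sigma_*+\eta_0/2,s^0]$. For small $\eta_0$ both lie in $B$ on the overlap, so they agree. The convergence of an orbit to an exponentially stable fixed point also persists.

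Finally, let $h$ be large. Since $|\dot y|\le C$, both parts of a cycle starting anywhere in $\Omega$ have length $T\ge ch$. By (5), $\dot y(T)\le-c$ at the end of the lockdown. On the free arc, $h\le\lambda_0T+C$, so $\dot y(T)\ge\lambda_0-Ce^{-cT}\ge1/T$. By (6), $P_\sigma$ is a contraction of the convex set $\Omega$ for every $\sigma\in(\sigma_*,s^0]$, and (H4) follows. ∎

Under (H4), $\Delta$ is defined up to $s^0$. Let $J(\sigma)=\oint\psi\sigma F\,dt$ be the number of infections in one period of the cycle through $\bar x(\sigma)$. Integrating (3) over a period gives
$$\Delta(\sigma)=(\mathcal R-1/\sigma)J(\sigma). \tag{8}$$

**Lemma 3.5.** *If $\alpha=\mu$ and $\gamma_0\ge2\tilde\beta$, then $\partial J/\partial L\le-1/p$ for fixed $U$ and $\sigma$.*

*Proof.* The equation for $I_S$ gives $J=\frac\alpha p(M_0+M_1)$, where $M_u$ is the integral of $I_S$ over the part of the period with input $u$. By (7), both $v_+$ and $\Lambda=\lambda_0-v_-$ decrease when $L$ increases.

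Regard $M_1$ as a function of $(L,v_+)$. It increases with $v_+$, because $I_S(t)$ and the length of the lockdown do. Also $\partial_LM_1=1/v_-\le-1/\alpha$.

On the free arc, $I_S=Le^{\lambda_0t-\Lambda\phi(t)}$ with $\phi=(1-e^{-\gamma_0t})/\gamma_0$. There $0\le v_+-v\le\Lambda e^{-\gamma_0t}$, and $\Lambda+\lambda_0<2\tilde\beta\le\gamma_0$. Regard $M_0$ as a function of $(L,\Lambda)$. Differentiating, including the upper limit, and integrating by parts with $\dot I_S=vI_S$, we find
$$
\begin{aligned}
v_+L\,\partial_LM_0&=\int(v_+-v)I_S\,dt-L\le L\Big(\frac{\Lambda}{\gamma_0-\lambda_0}-1\Big)\le0,\\
v_+\,\partial_\Lambda M_0&=\int\big(e^{-\gamma_0t}-(v_+-v)\phi\big)I_S\,dt\ge0 .
\end{aligned}
$$
The chain rule finishes the proof. ∎

## 4. Main results

We return to the closed loop (1), (2). Let $n_N$ be the number of lockdowns and $D_N=\lim_{t\to\infty}D(t)$. Define
$$Y_N=\frac{\big(D_N-\delta(s^0-s_*)N\big)^2}{\kappa^2N},\qquad X_N=\frac{Y_N-L_*}{U-L_*}.$$

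The lockdowns begin at $t_1<\dots<t_n$, where $n=n_N$, and we put $t_{n+1}=\infty$. We write
$$s_k=s(t_k),\quad x_k=x(t_k),\quad\sigma_k=\hat\sigma(s_k),\quad d_k=s_k-s_{k+1},\quad w_k=\int_{t_k}^{t_{k+1}}(1-\psi)F\,dt .$$
The role of the classical first integral is played by
$$E=V+NG(s),\qquad G(s)=\int_{s_*}^s\Big(\mathcal R-\frac1{\hat\sigma}\Big)=(\mathcal R-\delta)\Big(s-s_*-s_*\ln\frac s{s_*}\Big).$$
The basic bounds on these quantities are proved in Lemma A.1 and used freely.

### 4.1. Range of the death toll

**Theorem 4.1.** *Assume (H1)–(H3). For large $N$ the closed loop has a global solution with $I_S\le C$ and $cN\le n_N\le CN$, and*
$$D_N=\delta(s^0-s_*)N+\kappa\sqrt{NY_N}.$$
*The set of accumulation points of $Y_N$ as $N\to\infty$ is exactly $[L_*,U]$.*

*Proof.* Existence and the two bounds are part of Lemma A.1. Since $D+\rho I_S+\delta S$ is constant,
$$D_N=\delta(s^0-s_*)N+\delta N\big(s_*-s(\infty)\big)+\rho I_S^0 .$$
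Here $0<s_*-s(\infty)\le CN^{-1/2}$, which gives the stated formula. Taylor expansion of $G$, with $G''(s_*)=(\mathcal R-\delta)/s_*$, yields
$$E(\infty)=\nu Y_N+o(1). \tag{9}$$
We describe the cycles in Steps 1–3 and bound $Y_N$ in Step 4. Step 5 counts the last cycles, and Step 6 shows that the bounds are sharp.

*Step 1: Cycles away from herd immunity.* Put $\epsilon=1/N$. By (14), the equations for $(s,y,x)$ depend smoothly on $\epsilon$. At $\epsilon=0$ they reduce to $\dot s=0$ and the frozen system with $\sigma=\hat\sigma(s)$.

Fix a small $\eta>0$. Since $\dot y(t_k)\ge0$, the pairs $(s_k,x_k)$ with $s_k\ge s_*+\eta/4$ approach the compact set
$$\{(s,x):s_*+\eta/4\le s\le s^0,\ x\in\Omega_{\hat\sigma(s)}\}$$
uniformly as $N\to\infty$. By Lemma 3.1, for large $N$ the switchings that end the arcs of these cycles are transversal, and
$$s_{k+1}=s_k-\epsilon\,\mathcal J(s_k,x_k,\epsilon),\qquad x_{k+1}=\mathcal P(s_k,x_k,\epsilon). \tag{10}$$
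The functions $\mathcal J,\mathcal P$ are smooth, $\mathcal J$ is the number of infections in the cycle, and $\mathcal P(s,\cdot,0)=P_{\hat\sigma(s)}$. In the same way, $x_1$ and $N(s^0-s_1)$ are smooth in $\epsilon$.

*Step 2: Cycles near herd immunity.* Put $e_k=|x_k-\bar x(\sigma_k)|$. We show that, for small $\eta_1>0$ and large $N$, the conditions $k<n$, $s_k\le s_*+\eta_1$ and $x_k\in B$ imply $x_{k+1}\in B$ and
$$e_{k+1}\le\tfrac12e_k+Cd_k,\qquad|w_k-\Delta(\sigma_k)|\le C(e_k+d_k). \tag{11}$$

During the cycle, $|\sigma(t)-\sigma_*|\le\eta_0$. Also $|\sigma(t)-\sigma_k|\le Cd_k$, because $d_k\ge c/N$. The lockdown has bounded length, and its vector field differs from the frozen one at $\sigma_k$ by $O(1/N)$. By transversality, its final state and its contribution to $w_k$ differ from the frozen ones by $O(1/N)$. In particular, the release state lies in $B'$.

Let $T$ be the length of the following free arc, and measure time from the release. By comparison and the intermediate value theorem, there is a constant $\sigma'$ between the extreme values of $\sigma(t)$ for which the frozen solution with $u\equiv0$ and the same release state has $I_S(T)=U$. Lemma 3.3 gives $\sigma'>\sigma_*$, and by Lemma 3.1 this is the first time that solution meets $U$.

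The two solutions have the same $\psi$. By (4), their $z$-components differ by at most $Cd_k$, and so their $y$-components differ by at most $Cd_kt$. Both have $I_S\le U$ and $1-\psi\le e^{-\gamma_0t}$. Their integrals of $(1-\psi)F$ therefore differ by at most $Cd_k$. With Lemma 3.3 we conclude that
$$x_{k+1}=P_{\sigma'}(x_k)+O(d_k),\qquad w_k=W_{\sigma'}(x_k)+O(d_k).$$
Now (11) follows from Lemma 3.3 and the Lipschitz continuity of $\bar x$ and $\Delta$. Moreover $|x_{k+1}-x_*|\le C\eta_1+o(1)$, so $x_{k+1}\in B$.

*Step 3: The solution enters $B$.* By (4), once a free arc has lasted for a time $\tau$,
$$|x-x_*|\le C\big(e^{-c\tau}+\sup|\sigma-\sigma_*|\big), \tag{12}$$
where the supremum is taken over that part of the arc. Hence there is $T_0$ such that, for small $\eta_1$, every cycle with $k<n$, $s_k\le s_*+\eta_1$ and length at least $T_0$ ends in $B$.

By (3), a shorter cycle lowers $V$ by at least $w_k-C\eta_1T_0$. This is at least $c$ after decreasing $\eta_1$. Since $0\le V\le C$, only boundedly many short cycles can follow one another.

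The number of cycles with $s_*+\eta_1/2<s_k\le s_*+\eta_1$ tends to infinity, because $d_k\le CN^{-1/2}$. So (11) gives
$$\max\{e_k:s_k\le s_*+\eta_1/2\}\to0 .$$

*Step 4: We show that $L_*-o(1)\le Y_N\le U+o(1)$.* We have $x_n\to x_*$, and $\sigma\to\sigma_*$ uniformly on $[t_n,\infty)$. Thus the last cycle converges to the critical solution on bounded time intervals, and $w_n\to\Delta_*$ by dominated convergence. Since $G\ge0$, (15) gives
$$E(\infty)\ge V(t_n)-w_n-o(1)=\nu L_*-o(1).$$

Let $t^\dagger$ be the time at which $s=s_*$, and let $t_k\le t^\dagger<t_{k+1}$. Then $s_k\to s_*$ and $x_k\to x_*$, and (15) gives $E(\infty)\le V(t^\dagger)+o(1)$. It suffices to consider two kinds of subsequences.

- If $t^\dagger-t_k$ is bounded, then (3) gives $V(t^\dagger)\le V(t_k)+o(1)=\nu U+o(1)$.
- If $t^\dagger-t_k\to\infty$, then the lockdown is over, so $I_S(t^\dagger)\le U$. By (12), $x(t^\dagger)\to x_*$, and again $V(t^\dagger)\le\nu U+o(1)$.

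The claim follows from (9).

*Step 5: Counting the last cycles.* Define
$$\Gamma=\Delta\circ\hat\sigma,\qquad\Phi(s)=\int_{s_*}^s\frac{G'}{\Gamma},\qquad\Theta=N\Phi(s)+\frac V{\Gamma(s)}.$$
The function $\Gamma$ is positive and Lipschitz for $s\le s_*+\eta_1$. By (15), almost everywhere in this region,
$$\dot\Theta=\frac{\dot E}{\Gamma(s)}+O(|\dot s|)=-\frac{(1-\psi)F}{\Gamma(s)}+O(|\dot s|).$$
Let $s_k\le s_*+\eta_1/2$. For $k<n$, (11) gives
$$\Theta(t_k)-\Theta(t_{k+1})=1+O(e_k+d_k).$$
For $k=n$ the difference is $1+o(1)$ by Step 4. Moreover $\Theta(\infty)=E(\infty)/\Delta_*$, because $\Gamma=\Delta_*$ to the left of $s_*$.

Let $\eta\le\eta_1/2$ and $s_j\le s_*+\eta$. Summing the first inequality in (11) gives
$$\sum_{k\ge j}(e_k+d_k)\le2e_j+C\sum_{k\ge j}d_k\le C\eta+o(1).$$
Therefore $\Xi_N:=n_N+E(\infty)/\Delta_*$ satisfies
$$\big|\Xi_N-\big(j-1+\Theta(t_j)\big)\big|\le C\eta+o(1), \tag{13}$$
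uniformly in such $j$, with $C$ independent of $\eta$. By (9) and Lemma 3.2,
$$\Xi_N=n_N+X_N+\ell+o(1),\qquad \ell=\frac{L_*}{U-L_*}.$$

*Step 6: Every value in $[L_*,U]$ is approached.* Fix $\eta$ and a large $N_0$, and choose $j$ with $s_j\in(s_*+\eta/2,s_*+\eta)$ at $N=N_0$. By Step 1, $s_j$ and $\Theta(t_j)$ are continuous in $N$ near $N_0$. Since $\eta$ is arbitrary, (13) shows that
$$\limsup_{N\to N_0}|\Xi_N-\Xi_{N_0}|\to0\qquad\text{as }N_0\to\infty .$$
Let $\theta\in(0,1)$. For large integers $m$ put $N_m=\sup\{N:\Xi_N\le m+\ell+\theta\}$. Since $cN\le\Xi_N\le CN$, these numbers are finite and tend to infinity. Every neighborhood of $N_m$ contains values of $N$ with $\Xi_N\le m+\ell+\theta$ and values with $\Xi_N>m+\ell+\theta$. Hence $\Xi_{N_m}=m+\ell+\theta+o(1)$.

So $X_{N_m}\to\theta$ modulo $1$, and Step 4 gives $X_{N_m}\to\theta$. The endpoints are included because the set of accumulation points is closed. ∎

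Lowering the release threshold thus improves the best asymptotic outcome, by Lemma 3.2. It leaves the worst one unchanged.

### 4.2. The sawtooth law

**Theorem 4.2.** *Assume (H1)–(H4), and let*
$$a=\int_{s_*}^{s^0}\frac{ds}{J(\hat\sigma(s))}.$$
*Then $0<a<\infty$, and there is a constant $b$ such that*
$$n_N+X_N=aN+b+o(1)\qquad(N\to\infty).$$

*Proof.* The function $\Phi$ is now defined up to $s^0$. By (8), $\Phi'=1/(J\circ\hat\sigma)$ for $s>s_*$, so $a=\Phi(s^0)\in(0,\infty)$. Fix $\eta\le\eta_1/2$ and let $j$ be the first index with $s_j\le s_*+\eta$. In Steps 1 and 2 the constants may depend on $\eta$.

*Step 1: We track the cycle to second order.* Put $\hat x=\bar x\circ\hat\sigma$ and $A(s)=\partial_x\mathcal P$. Define $\xi(s)$ by
$$(\mathrm{Id}-A(s))\,\xi(s)=\partial_\epsilon\mathcal P+\mathcal J\,\hat x'(s),$$
where $\mathcal J$ and the derivatives of $\mathcal P$ are evaluated at $(s,\hat x(s),0)$. Taylor expansion of (10) shows that $\omega_k=x_k-\hat x(s_k)-\epsilon\xi(s_k)$ satisfies
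$$\omega_{k+1}=A(s_k)\omega_k+O(|\omega_k|^2+\epsilon|\omega_k|+\epsilon^2).$$

Define $|\omega|_s^2=\sum_{i\ge0}|A(s)^i\omega|^2$. By (H4) and compactness, these norms are smooth in $s\in[s_*+\eta/2,s^0]$ and uniformly equivalent, and $A(s)$ is a uniform contraction in them. Hence there is $\vartheta<1$ with
$$|\omega_{k+1}|_{s_{k+1}}\le\vartheta|\omega_k|_{s_k}+C\epsilon^2$$
as long as $\omega_k$ and $\epsilon$ are small. By the second part of (H4), $\omega_k$ is small enough at some index independent of $N$, for all large $N$. By induction,
$$|\omega_k|\le C(\vartheta^k+\epsilon^2)\qquad(k\le j).$$

*Step 2: We sum over the cycles.* By (10), $N(\Phi(s_k)-\Phi(s_{k+1}))$ is a smooth function of $(s_k,x_k,\epsilon)$ which equals $1$ at $(s,\hat x(s),0)$. So there is a smooth function $\chi$ with
$$N\big(\Phi(s_k)-\Phi(s_{k+1})\big)=1+\epsilon\chi(s_k)+r_k,\qquad|r_k|\le C(\vartheta^k+\epsilon^2),\qquad k<j.$$
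For fixed $k$, $r_k$ converges as $N\to\infty$. Since $j\to\infty$ and $j\le CN$, the sum $\sum_{k<j}r_k$ converges too.

The same formula gives $\epsilon=\Phi(s_k)-\Phi(s_{k+1})+O(\epsilon\vartheta^k+\epsilon^2)$. Thus $\epsilon\sum_{k<j}\chi(s_k)$ is a Riemann sum up to $o(1)$, and it tends to $\int_{s_*+\eta}^{s^0}\chi\Phi'\,ds$.

Finally, $N(\Phi(s^0)-\Phi(s_1))$ converges. So does $V(t_j)/\Gamma(s_j)$, since $s_j\to s_*+\eta$ and $x_j\to\hat x(s_*+\eta)$. Altogether, $j-1+\Theta(t_j)-aN$ has a finite limit.

*Step 3: We let $\eta\to0$.* By (13), the upper and lower limits of $\Xi_N-aN$ are finite and differ by at most $2C\eta$, with $C$ independent of $\eta$. Hence they coincide. ∎

By Theorem 4.1, $X_N$ lies in $[0,1]$ up to $o(1)$. So when $N$ is large and $aN+b$ stays away from the integers, its integer part is exactly the number of lockdowns. Its fractional part determines the death toll up to $o(\sqrt N)$.

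### 4.3. Uncertain thresholds

We now draw the thresholds once at random, from a distribution which does not depend on $N$. It may be concentrated in an arbitrarily small neighborhood of the intended values.

**Theorem 4.3.** *Let $(L,U)$ be random, let the other data be fixed, and let (H1)–(H3) hold almost surely. Assume one of the following.*

1. *$(L,U)$ has a joint density and (H4) holds almost surely.*
2. *$\alpha=\mu$, $\gamma_0\ge2\tilde\beta$, $U$ is constant and $L$ has a density.*

*Then $(L,U,X_N)$ converges in distribution to $(L,U,X)$, where $X$ is uniform on $[0,1]$ and independent of $(L,U)$. In particular,*
$$\frac{D_N-\delta(s^0-s_*)N}{\sqrt N}\ \longrightarrow\ \kappa\sqrt{L_*+(U-L_*)X}\qquad\text{in distribution.}$$

*Proof.* We first show that $a$ has a density. The frozen system is linear in $(I_A,I_S)$, so $a=\tilde a(L/U)/U$ with $\tilde a>0$. In the first case $U$ has a density conditionally on $L/U$, and therefore $a$ has one.

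In the second case (H4) holds by Proposition 3.4. By Lemma 3.5, the integrand defining $a$ increases with $L$. Its derivative is bounded below by a positive constant when $(s,L)$ ranges over a compact subset of $(s_*,s^0]\times(0,U)$. Thus $L\mapsto a$ has a locally Lipschitz inverse. Preimages of null sets are then null sets, so $a$ has a density.

The constant $b$ is a measurable function of $(L,U)$, being a pointwise limit. Let $f$ be bounded and measurable, and let $m\ne0$ be an integer. Theorem 4.2 and dominated convergence give
$$\mathbb E\big[f(L,U)e^{2\pi imX_N}\big]=\mathbb E\big[f(L,U)e^{2\pi imb}\,e^{2\pi imNa}\big]+o(1).$$
The expectation on the right is the Fourier transform, at frequency $mN$, of an absolutely continuous complex measure. It tends to zero by the Riemann–Lebesgue lemma.

By Weyl's criterion, $X_N$ modulo $1$ is asymptotically uniform and independent of $(L,U)$. The distance of $X_N$ from $[0,1]$ tends to zero almost surely, and the uniform law has no atoms. So the same limit holds for $X_N$ itself. ∎

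## 5. Example

We take the rates from the simulation in [1]:
$$\beta_A=0.37,\quad\beta_S=0.43,\quad\alpha_A=0.1,\quad\alpha_S=0.085,\quad p=0.02,\quad\rho=0.15,$$
together with $\gamma_0=\gamma_1=\gamma_K=1$ and $\bar\psi=0.31$. Then $\alpha=\mu=0.1$, $\mathcal R=3.712$ and $2\tilde\beta=0.7424<\gamma_0$.

Condition (H3) holds for $s^0\in[0.27,0.869]$. The value $s^0\approx0.9$ in [1] is slightly too large, and we use $s^0=0.85$. This gives $s_*\approx0.269$ and $\kappa\approx0.0156$. The thresholds in [1] are $U=34$ and $L\in\{8,20\}$.

For $\alpha=\mu$ the critical solution satisfies $\dot y=-\alpha(1-\psi)$. If $\tau$ is the length of its lockdown, then
$$\alpha(1-\bar\psi)\Big(\tau-\frac{1-e^{-\gamma_1\tau}}{\gamma_1}\Big)=\ln\frac UL,\qquad L_*=L\exp\Big(-\frac{\alpha(1-\bar\psi)(1-e^{-\gamma_1\tau})}{\gamma_0}\Big).$$
Theorem 4.1 yields the following rounded values.

| $L$ | $L_*$ | accumulation points of $\big(D_N-\delta(s^0-s_*)N\big)/\sqrt N$ |
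|---|---|---|
| 8 | 7.47 | $[0.043,\ 0.091]$ |
| 20 | 18.67 | $[0.067,\ 0.091]$ |

Now let two otherwise identical regions use independent random release thresholds $L_1,L_2$, with densities concentrated near $8$ and $20$. By the second case of Theorem 4.3, the probability that the stricter region has more deaths tends to
$$\mathbb E\,\frac{U-L_*(L_2)}{2\,(U-L_*(L_1))}\approx0.29 .$$
So the observation in [1] that a higher release threshold costs more lives holds in the limit in the sense of stochastic order. Yet it fails in about 29% of the comparisons, however concentrated the two densities are.

## 6. Conclusion

For effective lockdowns and $\gamma_0\ge\alpha$, bang-bang funnel control with fixed thresholds ends the epidemic with a death toll that exceeds the herd immunity value by a term of order $\sqrt N$. We have determined the exact asymptotic range of this term. Under (H4), its position in that range is governed by the fractional part of $aN+b$. Under the uncertainties of Theorem 4.3, the choice of thresholds then fixes a distribution of outcomes, and a minimum found by fine tuning is not retained in a large population.

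Two questions remain open. We do not know whether (H4) follows from (H1)–(H3) beyond the cases in Proposition 3.4. Our results are also limit statements, and their use for a given city would require explicit error bounds.

## Appendix A. Bounds on solutions

**Lemma A.1.** *Assume (H1)–(H3). For large $N$ the closed loop has a global solution with the following properties.*

1. *$z\in Z$, $\ I_S\le C$, $\ \bar\psi-C/N\le\psi\le1$ and $|\sigma-\hat\sigma(s)|\le C/N$.*
2. *Every lockdown has length in $[c,C]$, and $c\le w_k\le C$. Inequality (15) below holds.*
3. *$cN\le n\le CN$, $\ V(\infty)=0$ and $0<s_*-s(\infty)\le CN^{-1/2}$.*
4. *$c/N\le d_k\le CN^{-1/2}$ for $1\le k\le n$, and $s^0-s_1\le CN^{-1/2}$.*

*Proof.* The compartments stay non-negative and sum to $N$, and $S,I_A,I_S$ stay positive. Hence $\bar K\le K\le1$ and $\bar K\bar\psi\le\psi\le1$. Since $D+\rho I_S+\delta S$ is constant,
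$$\frac{N-D}{N}=1-\delta(s^0-s)+\frac{\rho(I_S-I_S^0)}N. \tag{14}$$
In particular, $s\le\sigma\le s^0+C/N$.

Consider first the maximal interval on which $s\ge s_*/2$. There $\psi\sigma\in[c_0,1]$, so $z\in Z$ and $|\dot y|\le C$, and the ratios of $I_A,I_S,F,V$ are bounded. During a lockdown,
$$\psi(t)\le\bar\psi+(1-\bar\psi)e^{-\gamma_1(t-t_k)}.$$
By (3) and (H3), $\dot V\le-cV$ after a bounded time. Thus lockdowns have length in $[c,C]$, switching times cannot accumulate, and $I_S\le C$. The rest of the first claim follows from (14) and $K\ge1-C/N$.

The lockdown alone contributes at least $c$ to $w_k$ and at least $c/N$ to $d_k$. After the release, $1-\psi$ decays exponentially, so $w_k\le C$. From (3) and the definition of $G$ we get $\dot E=(\psi\sigma/\hat\sigma(s)-1)F$. Since $\dot s=-\psi\sigma F/N$, this gives
$$|\dot E+(1-\psi)F|\le C|\dot s|. \tag{15}$$

If $s$ reaches $s_*$, then $E=V\le C$ at that time, and by (15) $NG(s)\le E\le C$ afterwards. As $G''\ge c$, we get $s\ge s_*-CN^{-1/2}$. So the interval under consideration is $[0,\infty)$.

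From $E\ge0$, $E(0)\le CN$ and (15) we obtain $n\le CN$. Hence $\psi\to1$. The equation for $S$ shows that $F$ is integrable, and its derivative is bounded, so $V\to0$. If $s(\infty)\ge s_*$, then (14) would give $\lim\sigma>\sigma_*$, and by (3) $V$ would eventually increase. Therefore $s(\infty)<s_*$ and $E(\infty)\le C$. Since $E(0)\ge cN$, it follows that $n\ge cN$.

Finally, $E$ and $V$ change by at most $C$ over a cycle, so $|G(s_k)-G(s_{k+1})|\le C/N$. If $s_{k+1}\ge s_*$, then $G(s_k)-G(s_{k+1})\ge cd_k^2$ by convexity. Otherwise $G(s_k)$ and $G(s_{k+1})$ are both at most $C/N$. In either case $d_k\le CN^{-1/2}$. The same argument applies on $[0,t_1]$. ∎

## References

[1] T. Berger, Feedback control of the COVID-19 pandemic with guaranteed non-exceeding ICU capacity, arXiv:2008.09426.

[2] D. De Martino, F. Caccioli, Epidemic oscillations induced by social network control: the discontinuous case, arXiv:2012.02552.

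[3] Y. Gao, A. Neishtadt, A. Okunev, On phase at a resonance in slow-fast Hamiltonian systems, arXiv:2212.13293.

[4] W. O. Kermack, A. G. McKendrick, A contribution to the mathematical theory of epidemics, Proc. R. Soc. Lond. A 115 (1927) 700–721.

[5] D. Liberzon, S. Trenn, The bang-bang funnel controller for uncertain nonlinear systems with arbitrary relative degree, IEEE Trans. Automat. Control 58 (2013) 3126–3141.

[6] M. M. Morato, S. B. Bastos, D. O. Cajueiro, J. E. Normey-Rico, An optimal predictive control strategy for COVID-19 (SARS-CoV-2) social distancing policies in Brazil, Annu. Rev. Control 50 (2020) 417–431.

[7] B. Morsky, F. Magpantay, T. Day, E. Akçay, The impact of threshold decision mechanisms of collective behavior on disease spread, Proc. Natl. Acad. Sci. USA 120 (2023).

[8] A. Neishtadt, A. Okunev, On the phase change for perturbations of Hamiltonian systems with separatrix crossing, arXiv:2003.05828.

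[9] J. Van Yperen, E. Campillo-Funollet, R. Inkpen, A. Memon, A. Madzvamuse, A hospital demand and capacity intervention approach for COVID-19 in the UK, arXiv:2012.15392.
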